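# Budget-Preserving Approximation Schemes for the Edge Blocker Dominating Set Problem on Minor-Free and Related Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the minimum edge blocker dominating set problem (EBDP), edges of a vertex-weighted graph are deleted at minimum cost until every dominating set weighs at least $r$. Unless P = NP, this cost cannot be approximated within any factor, even on planar graphs. We show that on planar graphs and far more general classes, an arbitrarily small relaxation of the threshold removes this obstacle. On every efficiently fractionally treewidth-fragile class, including every class that excludes a fixed minor, we find an edge set that costs no more than an optimal blocker and forces every dominating set to weigh at least $(1-\varepsilon)r$. Weights and deletion costs are arbitrary, and the running time is $f(\varepsilon)$ times a polynomial. On the same classes, we construct a linear formulation of size $f(\varepsilon)n^{O(1)}$ that projects to a 0–1 polytope lying between the blocker polytopes for $r$ and $(1-\varepsilon)r$. For unit vertex weights, a local search gives the same cost and threshold guarantee on every class with strongly sublinear separators, in polynomial time for fixed $\varepsilon$. Finally, we treat independent vertex and edge failures on the fragile classes. We give a polynomial-time scheme for the expected weight when the vertex weights are bounded integers, and a quasi-polynomial-time scheme for a chance constraint with arbitrary weights.

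**Keywords:** network interdiction, minimum weighted dominating set, approximation scheme, extended formulation, sublinear separators, random failures

## 1 Introduction

A blocker problem measures the robustness of a network by the cheapest damage that pushes an optimal value past a threshold. When that optimal value is itself hard to compute, two difficulties meet: there are exponentially many attacks, and evaluating even one of them is intractable. Exact methods typically solve a hard subproblem for each candidate attack and have no polynomial bound on their running time.

The *minimum edge blocker dominating set problem (EBDP)* of Mahdavi Pajouh et al. (2015) is of this kind. This paper shows that both difficulties can be overcome on broad classes of sparse networks, with no loss in the cost of the attack and an arbitrarily small loss in its effect.

### 1.1 Problem description and motivation

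Let $G=(V,E)$ be a simple graph with $n\ge2$ vertices, positive integer vertex weights $w_v$ and nonnegative integer deletion costs $c_e$. Rational data can be scaled to this form. Numbers are written in binary, and $L$ is the input length. Write $W(D)=\sum_{v\in D}w_v$ and $c(S)=\sum_{e\in S}c_e$.

For a subgraph $H$ of $G$, let $N_H[D]$ consist of $D$ and its neighbors in $H$. The set $D$ *dominates* $Z$ in $H$ if $Z\subseteq N_H[D]$. The least weight of such a set is $\gamma^{\mathbf w}(H,Z)$, and $\gamma^{\mathbf w}(H)=\gamma^{\mathbf w}(H,V(H))$. The superscript is dropped for unit weights.

Given $0<r\le W(V)$, a set $S\subseteq E$ is *feasible* if $\gamma^{\mathbf w}(G-S)\ge r$. EBDP asks for a feasible set of least cost $z^*$. The convex hull of the incidence vectors of feasible sets is denoted by $\mathcal P_G(r)$.

**Definition 1** *For $0<\varepsilon<1$, an $\varepsilon$-solution is a set $S\subseteq E$ with*
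$$c(S)\le z^*\qquad\text{and}\qquad \gamma^{\mathbf w}(G-S)\ge(1-\varepsilon)r .$$

An algorithm for $\varepsilon$-solutions also solves the *most vital edges* version within a factor $1-\varepsilon$. In that version, $\gamma^{\mathbf w}(G-S)$ is maximized subject to $c(S)\le b$. Start with $r_0=0$, $r_1=W(V)+1$ and $S=\emptyset$, and compute an $\varepsilon$-solution for the integer midpoint. If its cost is at most $b$, store it and raise $r_0$ to the midpoint. Otherwise, no affordable attack reaches the midpoint, and we lower $r_1$ to it. When $r_1=r_0+1$, the optimum is at most $r_0$ and the stored set reaches $(1-\varepsilon)r_0$.

An attacker thus obtains a nearly optimal plan that respects the budget exactly. A defender obtains nearly matching upper and lower bounds on the worst possible outcome.

### 1.2 Previous work and our contributions

Mahdavi Pajouh et al. (2015) introduced EBDP with unit costs and showed that $z^*$ admits no approximation factor unless P = NP. They characterized the feasible sets by a large family of whip inequalities, found facets of $\mathcal P_G(r)$, and developed a branch-and-cut algorithm. They proposed two further topics: deletion costs and probabilistic failures. Wei and Walteros (2022) studied covering formulations for a wider family of interdiction games.

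Hamada et al. (2026) proved that the bondage problem, which asks to raise the domination number by one, is $\Sigma_2^p$-complete. The graphs in their reduction have a known domination number, so EBDP is $\Sigma_2^p$-hard too. They also solved the bondage problem on graphs of bounded treewidth by a dynamic program whose states are entire tables. Grüne and Wulf (2026) proved $\Sigma_2^p$-completeness for many related blocker problems.

The closest positive results concern matching interdiction, where the inner problem is polynomially solvable. Zenklusen (2010) gave a pseudo-polynomial algorithm for bounded treewidth. Pan and Schild (2016) obtained a pseudo-polynomial approximation scheme for planar graphs using the layering method of Baker (1994).

For domination without an attacker, Har-Peled and Quanrud (2017) showed that local search is an approximation scheme on unweighted graphs with strongly sublinear separators. Korhonen et al. (2024) used layered relaxations that bound weighted domination from below on apex-minor-free graphs. Fractional treewidth-fragility (Dvořák, 2016) generalizes layering and yields schemes for maximization problems (Dvořák and Lahiri, 2021; Dvořák, 2022). As the last paper notes, for minimization this approach gives an error proportional to the total weight of the graph, which may far exceed the optimum. The inner problem of EBDP meets this obstacle, and our relaxations must overcome it without knowing which edges will be deleted.

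To our knowledge, no approximation scheme for EBDP has been published for any class on which domination is NP-hard. Section 2 defines the graph classes and explains the form of our guarantee. Section 3 proves the main result, Theorem 1: an efficient scheme and a compact integral formulation on fragile classes, with arbitrary weights and costs. Section 4 gives a scheme for unit weights and arbitrary costs on all classes with strongly sublinear separators. Section 5 treats independent failures on fragile classes, in polynomial time for expected values with bounded weights and in quasi-polynomial time for chance constraints. Section 6 concludes.

## 2 Graph classes and computational complexity

Throughout, the graph class is fixed and all constants may depend on it. The letter $f$ denotes an unspecified function, which may change from one statement to the next.

**Definition 2** *A class $\mathcal G$ is efficiently fractionally treewidth-fragile, or fragile for short, if there are a function $t$ and an algorithm with the following property. Given $G\in\mathcal G$ and an integer $a\ge1$, the algorithm runs in time $f(a)n^{O(1)}$ and returns sets $X_1,\dots,X_\nu\subseteq V$, together with tree decompositions of the graphs $G-X_i$ of width at most $t(a)$. Each vertex lies in at most $\nu/a$ of these sets.*

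Every class excluding a fixed minor is fragile. So are the intersection graphs of given balls in a fixed dimension when the clique number is bounded; see Dvořák and Lahiri (2021). The latter include disk models of wireless networks of bounded density.

**Definition 3** *A class has strongly sublinear separators if, for some $\beta>0$, every subgraph $H$ of a member has a set of $O(|V(H)|^{1-\beta})$ vertices whose removal leaves components with at most $2|V(H)|/3$ vertices each.*

Both kinds of classes have useful orientations. In an orientation of $G$, let $\mathrm{Out}(v)$ consist of $v$ and its out-neighbors, and let $\mathrm{In}(v)$ consist of $v$ and its in-neighbors. Put $\mathrm{In}(P)=\bigcup_{v\in P}\mathrm{In}(v)$.

**Definition 4** *The link graph $F$ of an orientation is the graph on $V$ obtained by making every set $\mathrm{Out}(v)$ a clique. A $d$-orientation is an orientation together with an ordering of $V$ in which each vertex has at most $d$ earlier neighbors in $F$.*

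Note that $G\subseteq F$, and that distinct vertices $u,v$ are adjacent in $F$ exactly when $\mathrm{In}(u)\cap\mathrm{In}(v)\ne\emptyset$. In a $d$-orientation, $|\mathrm{Out}(u)|\le d+1$, so each vertex $u$ lies in at most $d+1$ of the sets $\mathrm{In}(v)$. Every subgraph inherits a $d$-orientation.

**Lemma 1** *If $\mathcal G$ is fragile or has strongly sublinear separators, then for some constant $d$ a $d$-orientation of any $G\in\mathcal G$ can be found in polynomial time.*

This is known. Both kinds of classes have bounded expansion (Dvořák, 2016; Dvořák and Norin, 2016). In such a class one can compute an orientation whose first fraternal augmentation, which is an orientation of $F$, has bounded outdegree (Nešetřil and Ossona de Mendez, 2008; see Lemma 5 of Dvořák and Lahiri, 2021). Hence $F$ has bounded degeneracy.

The next proposition shows that neither the restriction on the graphs nor the slack in the threshold can be dropped. Parts (a) and (b) adapt the hardness argument of Mahdavi Pajouh et al. (2015).

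**Proposition 1** *In (a) and (b), assume P ≠ NP and let all weights and costs be one.*

(a) *For some $\varepsilon>0$, no polynomial-time algorithm finds $\varepsilon$-solutions on graphs of maximum degree three.*

(b) *On planar graphs, $\varepsilon$-solutions cannot be found in time polynomial in $n$ and $1/\varepsilon$, and $z^*$ cannot be approximated within any factor in polynomial time.*

(c) *The polytopes $\mathcal P_G(r)$ of weighted forests have no extended formulations of polynomial size.*

*Proof.* An $\varepsilon$-solution is empty if $\gamma(G)\ge r$, and nonempty if $\gamma(G)<(1-\varepsilon)r$. For some fixed $\varepsilon$, distinguishing these cases is NP-hard at maximum degree three (Chlebík and Chlebíková, 2008). This proves (a).

For integer $r$ and $\varepsilon=1/(n+1)$, the same test decides whether $\gamma(G)\ge r$. So does any approximation of $z^*$, since it decides whether $z^*=0$. Planar domination is NP-hard (Garey and Johnson, 1979), and (b) follows.

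For (c), let $G$ be a matching in which both ends of edge $e$ have weight $a_e$, and let $r=2\sum_e a_e-b$. Then $S$ is feasible exactly when $\sum_{e\notin S}a_e\le b$. Thus every 0–1 knapsack polytope occurs, up to complementing the variables. These polytopes have superpolynomial extension complexity (Pokutta and Van Vyve, 2013). ∎

## 3 Approximate characterization of feasible solutions and a compact linear formulation

We replace $G$ by a short list of relaxed instances of bounded treewidth. None of them overestimates the effect of any attack, and each attack is evaluated almost correctly by at least one of them. We then describe the successful attacks on each relaxed instance by a small linear system.

### 3.1 Dropping domination constraints

Suppose that the vertices of a random set $Y$ need not be dominated. Repairing a solution by adding all of $Y$ can be much too expensive. The following estimate is relative to the optimum instead, and it allows arbitrary correlations in $Y$.

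**Proposition 2** *For every $d$ and $0<\varepsilon<1$ there is $\delta>0$ with the following property. Let $H$ be a weighted graph with a $d$-orientation, and let $Y$ be a random vertex set with $\Pr[v\in Y]\le\delta$ for all $v$. Then*
$$\mathbb E\,\gamma^{\mathbf w}(H,V(H)\setminus Y)\ge(1-\varepsilon)\gamma^{\mathbf w}(H).$$

*Proof.* Put
$$\lambda=2^{-d-2}\varepsilon,\qquad \theta_j=\lambda^{j+1},\qquad \eta=\theta_{d+1}/2,\qquad \delta=\lambda\eta .$$
For each outcome of $Y$, let $D$ be a lightest set dominating $V(H)\setminus Y$. Let $p_u=\Pr[u\in D]$ and $\Lambda=\mathbb E\,W(D)=\sum_u w_up_u$. We enlarge $D$ to a dominating set in two steps.

Call $v$ *inner* if $\Pr[D\cap\mathrm{In}(v)\neq\emptyset]\ge\eta$. If $v$ is inner and $m_v$ is the least weight in $\mathrm{In}(v)$, then
$$\eta\, m_v\le\sum_{u\in\mathrm{In}(v)}w_up_u .$$
In the first step, add a lightest vertex of $\mathrm{In}(v)$ for every inner $v\in Y$. All inner vertices are now dominated. Each $u$ lies in at most $d+1$ sets $\mathrm{In}(v)$, so the expected added weight is at most $\delta(d+1)\Lambda/\eta=(d+1)\lambda\Lambda$.

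Call a clique $C$ of the link graph *reliable* if $\Pr[D\cap C=\emptyset]\le\theta_{|C|}$. The empty clique is not reliable. If $v$ is not inner, then
$$\Pr[D\cap\mathrm{Out}(v)=\emptyset]\le\Pr[v\in Y]+\Pr[D\cap\mathrm{In}(v)\ne\emptyset]\le\delta+\eta\le\theta_{d+1}.$$
Hence $\mathrm{Out}(v)$ is reliable and contains an inclusion-minimal reliable clique. In the second step, add the last vertex of every minimal reliable clique that $D$ misses. All vertices are now dominated.

Let $C$ be a minimal reliable clique of size $j$ with last vertex $u$. Since $C\setminus\{u\}$ is not reliable,
$$p_u\ge\Pr[D\cap(C\setminus\{u\})=\emptyset]-\Pr[D\cap C=\emptyset]\ge\theta_{j-1}-\theta_j\ge\frac{\theta_j}{2\lambda}.$$
So $D$ misses $C$ with probability at most $2\lambda p_u$. A vertex is last in at most $2^d$ cliques, and therefore the second step adds expected weight at most $2^{d+1}\lambda\Lambda$. Altogether,
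$$\gamma^{\mathbf w}(H)\le\bigl(1+(d+1+2^{d+1})\lambda\bigr)\Lambda\le(1+\varepsilon)\Lambda,$$
which implies the statement. ∎

### 3.2 Reduction to bounded treewidth

A vertex whose constraint has been dropped may still dominate others, so it cannot simply be removed. Only the edges between two such vertices become irrelevant. We show that removing these edges is enough. Enlarging the sets $X_i$ along an orientation is an idea of Dvořák and Lahiri (2021).

**Proposition 3** *Let $\mathcal G$ be fragile and $0<\varepsilon<1$. There is an integer $k=k(\varepsilon)$ such that, for $G\in\mathcal G$, one can compute in time $f(\varepsilon)n^{O(1)}$ sets $Y_1,\dots,Y_\nu\subseteq V$ with the following properties.*

(a) *Let $G_i$ be obtained from $G$ by deleting the edges with both ends in $Y_i$. Then $G_i$ comes with a rooted tree decomposition that has bags of size at most $k$, at most two children per node, polynomially many nodes and $O(\log n)$ levels.*

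(b) *For every subgraph $H$ of $G$, the numbers $\gamma_i(H)=\gamma^{\mathbf w}(H,V(H)\setminus Y_i)$ satisfy*
$$\gamma_i(H)\le\gamma^{\mathbf w}(H)\quad\text{for all } i,\qquad \frac1\nu\sum_{i=1}^\nu\gamma_i(H)\ge(1-\varepsilon)\gamma^{\mathbf w}(H).\tag{1}$$
*Moreover, $\gamma_i(H)$ does not depend on the edges outside $G_i$.*

*Proof.* Take a $d$-orientation with link graph $F$, and take $\delta$ from Proposition 2. Apply Definition 2 with $a=\lceil(d+1)^2/\delta\rceil$. For each edge $uv$ of $F$, fix a *witness*, that is, a vertex $m$ with $u,v\in\mathrm{Out}(m)$. Let $X_i'$ consist of $X_i$ and the later end of every edge of $F$ whose witness lies in $X_i$. Define
$$Y_i=\{v:\mathrm{Out}(v)\cap X_i'\ne\emptyset\}.$$

A vertex $v$ belongs to $Y_i$ exactly when $X_i$ meets a certain set of at most $(d+1)^2$ vertices, and this set does not depend on $i$. So $\Pr[v\in Y_i]\le\delta$ for a uniformly random $i$. Proposition 2 gives the second inequality in (1). The rest of (b) is immediate.

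For (a), take the given decomposition of $G-X_i$ and replace each bag $B$ by $\bigcup_{v\in B}\mathrm{Out}(v)\setminus X_i'$. A vertex $u\notin X_i'$ now occupies its old subtree together with the old subtrees of its in-neighbors in $G-X_i$. Each of those meets the old subtree of $u$, so their union is connected. Every edge of $F-X_i'$ has its witness outside $X_i$, so both its ends lie in a new bag. We have obtained a tree decomposition of $F-X_i'$ with bags of size at most $(d+1)(t(a)+1)$.

Now let $v\in X_i'$. The vertex $v$, its in-neighbors and all of $X_i'$ lie in $Y_i$. Hence the neighbors of $v$ in $G_i$ lie in $\mathrm{Out}(v)\setminus X_i'$. This set is a clique of $F-X_i'$ and is therefore contained in a bag. Attach to that bag a leaf containing the clique and $v$. Doing this for all $v\in X_i'$ gives a decomposition of $G_i$ with the same bound on the bag size.

Finally, a tree decomposition can be made binary with $O(\log n)$ levels in polynomial time, while at most tripling the bag size (Bodlaender and Hagerup, 1998). ∎

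### 3.3 Rounded tables

Fix $i$, and let the decomposition of $G_i$ have $M$ nodes and $h$ levels. For a node $x$, let $B_x$ be its bag and let $\partial_x$ be the intersection of $B_x$ with the parent bag. At the root, $\partial_x=\emptyset$. Assign each edge of $G_i$ to one node whose bag contains both its ends, and let $E(x)$ be the set assigned to $x$. Let $V_x$ and $E_x$ be the unions of the bags and of the assigned edge sets over the subtree rooted at $x$.

**Definition 5** *Given $S\subseteq E$, the table $T_x$ has one entry for each pair $A,U\subseteq\partial_x$. The entry $T_x(A,U)$ is the least weight of a set $D\subseteq V_x$ such that $A\cup D$ dominates $U\cup(V_x\setminus(\partial_x\cup Y_i))$ in the graph $(V_x,E_x\setminus S)$.*

The vertices of $A$ are available for free, and the vertices of $U$ must be dominated within the subtree. The single entry at the root equals $\gamma_i(G-S)$. The following recurrence is verified in the Appendix.

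**Claim 1** *With $y$ ranging over the children of $x$,*
$$T_x(A,U)=\min\Bigl\{W(C)+\sum_y T_y\bigl((A\cup C)\cap\partial_y,\;U_y\bigr)\Bigr\}.\tag{2}$$
*The minimum is over all $C\subseteq B_x$ and $U_y\subseteq\partial_y$ such that each vertex of $U\cup(B_x\setminus(\partial_x\cup Y_i))$ either lies in some $U_y$ or is dominated by $A\cup C$ in $(B_x,E(x)\setminus S)$.*

As $S$ varies, a node can have exponentially many tables. We reduce their number by geometric rounding along a shallow decomposition, a device used by Lampis (2014). Put $\alpha=1-\varepsilon/h$ and
$$\Gamma=\{0\}\cup\{r\alpha^j: j=0,1,2,\dots,\ \alpha^j\ge\varepsilon/M\}.$$
For $s\ge0$, let $[s]$ be the largest element of $\Gamma$ not exceeding $s$. Then
$$s\ \ge\ [s]\ \ge\ \alpha\min\{s,r\}-\varepsilon r/M.\tag{3}$$
Define the *rounded tables* $\tilde T_x$ from the leaves upward, by evaluating (2) on the rounded tables of the children and applying $[\cdot]$ to each entry. Let $\tilde\gamma_i(G-S)$ be the rounded entry at the root.

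**Proposition 4** *Each node has at most $q=|\Gamma|^{4^k}\le f(\varepsilon)n$ possible rounded tables. For every $S$,*
$$\gamma_i(G-S)\ \ge\ \tilde\gamma_i(G-S)\ \ge\ (1-\varepsilon)\min\{\gamma_i(G-S),r\}-\varepsilon r.\tag{4}$$

*Proof.* A table has at most $4^k$ entries, and $|\Gamma|=O(\varepsilon^{-1}\log n\log(n/\varepsilon))$. For fixed $\varepsilon$, the number $q$ is thus polylogarithmic in $n$, so it is at most $f(\varepsilon)n$.

The first inequality in (4) holds because (2) is monotone in the tables of the children. For the second, let the subtree at $x$ have $h_x$ levels and $M_x$ nodes. We show by induction that, entrywise,
$$\tilde T_x\ge\alpha^{h_x}\min\{T_x,r\}-M_x\,\varepsilon r/M .$$
The function $s\mapsto\min\{s,r\}$ is nondecreasing and subadditive. By the induction hypothesis, every expression in (2), evaluated on the rounded tables, is therefore at least
$$\alpha^{h_x-1}\min\{T_x(A,U),r\}-(M_x-1)\varepsilon r/M .$$
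This number is at most $r$, so (3) completes the induction. At the root, use $\alpha^h\ge1-\varepsilon$. ∎

### 3.4 Linear formulation and approximation scheme

Say that instance $i$ *accepts* $S$ if $\tilde\gamma_i(G-S)\ge(1-3\varepsilon)r$. Let $\mathcal A$ be the family of sets accepted by at least one instance.

If $S$ is feasible, then (1) gives an $i$ with $\gamma_i(G-S)\ge(1-\varepsilon)r$, and by (4) this instance accepts $S$. Conversely, $\gamma^{\mathbf w}(G-S)\ge\tilde\gamma_i(G-S)$ always holds. Hence
$$\{S:\gamma^{\mathbf w}(G-S)\ge r\}\ \subseteq\ \mathcal A\ \subseteq\ \{S:\gamma^{\mathbf w}(G-S)\ge(1-3\varepsilon)r\}.\tag{5}$$

We describe the convex hull of $\mathcal A$ using the dynamic programming polyhedra of Martin et al. (1990) and the disjunctive construction of Balas (1998). A *transition* $\tau$ at a node $x$ consists of a set of deleted edges in $E(x)$ and one input table with entries in $\Gamma$ for each child. Its *output* is the rounded table that these data determine. At a root, we keep only the transitions whose output is at least $(1-3\varepsilon)r$.

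Introduce a variable $\xi^i_\tau\ge0$ for each transition of instance $i$, and impose
$$\sum_i\mu_i=1,\qquad \sum_{\tau\text{ at the root}}\xi^i_\tau=\mu_i,\qquad \mathbf z=\sum_i\mathbf z^i,\tag{6}$$
$$\sum_{\substack{\tau\text{ at }y\\ \text{with output }g}}\xi^i_\tau\ =\sum_{\substack{\tau\text{ at the parent of }y\\ \text{with input }g\text{ from }y}}\xi^i_\tau\qquad\text{for each non-root node }y\text{ and table }g,\tag{7}$$
$$z^i_e=\sum_{\tau\text{ deleting }e}\xi^i_\tau\quad(e\in E(G_i)),\qquad 0\le z_e^i\le\mu_i\quad(e\notin E(G_i)).\tag{8}$$

**Theorem 1** *Let $\mathcal G$ be a fragile class. Given $G\in\mathcal G$ with arbitrary weights and costs, a threshold $r$ and $0<\varepsilon<1$, both of the following can be computed deterministically in time $f(\varepsilon)L^{O(1)}$. The exponents do not depend on $\varepsilon$.*

(a) *A linear system of size $f(\varepsilon)n^{O(1)}$ whose projection on $\mathbf z$ is a 0–1 polytope $\mathcal Q$ with*
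$$\mathcal P_G(r)\subseteq\mathcal Q\subseteq\mathcal P_G((1-\varepsilon)r).$$

(b) *An $\varepsilon$-solution to EBDP.*

*Proof.* Carry out the construction with $\varepsilon/3$ in place of $\varepsilon$. Each node has at most $2^{k^2}q^2$ transitions, so Propositions 3 and 4 give the bounds on size and time.

(a) By (5), it suffices to show that (6)–(8) projects to the convex hull of $\mathcal A$. If instance $i$ accepts $S$, set $\mu_i=1$, let $\mathbf z^i$ be the incidence vector of $S$, and give value one to the transition that $S$ induces at each node. With all other auxiliary variables zero, this is a solution.

Conversely, take any solution and draw a random edge set as follows. Choose $i$ with probability $\mu_i$, and a root transition with probability $\xi^i_\tau/\mu_i$. Then move down the tree. If the transition chosen at the parent of $y$ has input $g$ from $y$, choose a transition at $y$ with output $g$, with probability proportional to $\xi^i_\tau$.

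By (7) and induction, these choices are well defined, and conditional on $i$ each transition is chosen with probability $\xi^i_\tau/\mu_i$. Delete the edges named by the chosen transitions, and delete each $e\notin E(G_i)$ with probability $z^i_e/\mu_i$. The outputs of the chosen transitions are the rounded tables of the resulting set, so this set lies in $\mathcal A$. By (6) and (8), its expected incidence vector is $\mathbf z$.

(b) For each instance, node $x$ and table $g$, compute a cheapest subset of $E_x$ that produces $\tilde T_x=g$. This is done from the leaves upward by minimizing over the transitions with output $g$. Costs add, because $E(x)$ and the sets $E_y$ of the children are disjoint. The best root value over all instances gives a cheapest member of $\mathcal A$. By (5), it is an $\varepsilon$-solution. ∎

The bisection in Section 1.1 gives the following consequence.

**Corollary 1** *On a fragile class, with arbitrary weights and costs, a set $S$ that satisfies $c(S)\le b$ and maximizes $\gamma^{\mathbf w}(G-S)$ within a factor $1-\varepsilon$ can be found in time $f(\varepsilon)L^{O(1)}$.*

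## 4 Local search on classes with strongly sublinear separators

In this section all vertex weights are one, the costs are arbitrary, and $\mathcal G$ has strongly sublinear separators. Fragility is not assumed. Whip inequalities certify an attack by ruling out every small dominating set. Here we show that, up to a factor $1-\varepsilon$, an attack can instead be certified by a packing of local obstructions. We then optimize over such packings.

### 4.1 Characterization by packings

We use two published results. Part (a) below is the linear domination core of Drange et al. (2016), which holds in all classes of bounded expansion. Part (b) combines the results of Har-Peled and Quanrud (2017) on shallow packings and on divisions. It applies because $\mathcal G$ has polynomial expansion (Dvořák and Norin, 2016).

**Lemma 2**

(a) *There is a constant $C_0$ such that every subgraph $H$ of a member of $\mathcal G$ has a vertex set $Z_0$ with $|Z_0|\le C_0\gamma(H)$ and $\gamma(H,Z_0)=\gamma(H)$.*

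(b) *For all $\ell$ and $\eta>0$ there is $K$ with the following property. Let $\mathcal C$ be a family of vertex sets of $G\in\mathcal G$, with repetitions allowed. Suppose that each member induces a connected graph of radius at most $\ell$, and that each vertex lies in at most $\ell$ members. Then $\mathcal C$ is covered by subfamilies $\mathcal R_1,\mathcal R_2,\dots$, called regions, such that $|\mathcal R_i|\le K$ and $\sum_i|\mathcal R_i|\le(1+\eta)|\mathcal C|$. A member that lies in only one region intersects only members of that region.*

Fix a $d$-orientation of $G$ with link graph $F$. Let $K$ be given by Lemma 2(b) for $\ell=d+1$ and $\eta=\varepsilon/(C_0(d+1))$.

**Definition 6** *A piece is a pair $(P,j)$, where $P\subseteq V$ is connected in $F$ and $j$ is an integer with $1\le j\le|P|\le K$. Its value is $j$ and its territory is $\mathrm{In}(P)$. Its cost is the least $c(S)$ over all $S\subseteq E$ for which some $Z\subseteq P$ satisfies*
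$$N_{G-S}[Z]\subseteq\mathrm{In}(P)\qquad\text{and}\qquad\gamma(G-S,Z)\ge j.\tag{9}$$
*A packing is a family of pieces with disjoint territories. Its value and its cost are the sums over its pieces.*

There are at most $Kn^K$ pieces. Every piece has finite cost, as $Z=P$ and $S=E$ show. Lowering the value of a piece does not raise its cost. Vertices $u,v$ that are adjacent in $F$ are joined by a path of length at most two inside $\mathrm{In}(u)\cup\mathrm{In}(v)$, so every territory induces a connected subgraph of $G$ of radius at most $2K$. The next claim is proved in the Appendix.

**Claim 2** *For fixed $K$, the cost of a piece and a set $S$ attaining it can be computed in polynomial time.*

**Proposition 5**

(a) *A packing of value $s$ and cost $z$ yields a set $S$ with $c(S)\le z$ and $\gamma(G-S)\ge s$.*

(b) *There is a packing of value at least $(1-\varepsilon)r$ and cost at most $z^*$.*

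*Proof.* (a) Delete the union of the edge sets attaining the costs of the pieces. Both conditions in (9) persist when more edges are deleted. So every dominating set of the remaining graph has at least $j$ vertices in the territory of each piece $(P,j)$, and these territories are disjoint.

(b) Let $S^*$ be optimal and $H=G-S^*$. Take $Z_0$ from Lemma 2(a), and put $Q=\bigcup_{v\in Z_0}\mathrm{Out}(v)$, where the orientation is still that of $G$. Apply Lemma 2(b) to the family $(\mathrm{In}(v))_{v\in Q}$. Let $X$ consist of those $v\in Q$ whose sets lie in more than one region. Then
$$|X|\le\eta|Q|\le\varepsilon\gamma(H).$$
Two vertices of $Q\setminus X$ that are adjacent in $F$ have their sets in the same region. Hence every component $P$ of $F[Q\setminus X]$ has at most $K$ vertices. The sets $\mathrm{In}(P)$ of distinct components are disjoint.

Let $Z=Z_0\setminus N_H[X]$ and $Z_P=Z\cap P$. Consider $v\in Z_P$ and a neighbor $u$ of $v$ in $H$. If $u$ is an in-neighbor, then $u\in\mathrm{In}(P)$. If $u$ is an out-neighbor, then $u\in Q$, and $u\notin X$ by the choice of $Z$; hence $u\in P$. Thus $N_H[Z_P]\subseteq\mathrm{In}(P)$.

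For each $P$ with $Z_P\neq\emptyset$, take the piece $(P,\gamma(H,Z_P))$. The set $S_P$ of edges of $S^*$ with an end in $Z_P$ satisfies (9) for this piece. No edge of $G$ joins two components, so the sets $S_P$ are disjoint, and the packing costs at most $z^*$. Its value is
$$\sum_P\gamma(H,Z_P)\ge\gamma(H,Z)\ge\gamma(H,Z_0)-|X|\ge(1-\varepsilon)\gamma(H)\ge(1-\varepsilon)r.\qquad∎$$

### 4.2 The algorithm

Put $s=\lceil(1-\varepsilon)r\rceil$ and $s'=\lceil(1-\varepsilon)s\rceil$, so that $s\le n$ and $s-s'=\lfloor\varepsilon s\rfloor$. To have a starting point, add $s'$ *dummy pieces*, each with empty territory, value one and cost $c(E)+1$. Let $K'$ be given by Lemma 2(b) for $\ell=2K$ and $\eta'=\varepsilon/(2K)$, and put $\rho=KK'$.

**Algorithm 1** Local search over packings.

1. Let $\mathcal L$ be the packing formed by the dummy pieces.
2. Repeat the following $1+\lceil4n\ln(n(c(E)+1))\rceil$ times.
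   - Find a cheapest packing of value at least $s'$ obtained from $\mathcal L$ by removing and adding at most $(2\rho+1)K'$ pieces in total.
   - Lower the values of its pieces, discarding those that reach zero, until its value is $s'$. Call the result $\mathcal L$.
3. Return the edge set that Proposition 5(a) associates with $\mathcal L$.

The analysis groups local exchanges so that they balance, as Cohen-Addad et al. (2019) and Chaplick et al. (2018) do for cardinality constraints. Here the whole loss at the region boundaries is charged to the value, and none of it to the cost.

**Theorem 2** *Let $\mathcal G$ have strongly sublinear separators and fix $0<\varepsilon<1$. For $G\in\mathcal G$ with unit vertex weights and arbitrary deletion costs, an $\varepsilon$-solution can be found in polynomial time.*

*Proof.* Algorithm 1 runs in polynomial time by Claim 2, and the cost of $\mathcal L$ never increases. We show that if $\Delta=c(\mathcal L)-z^*$ is positive, then the next iteration lowers the cost by at least $\Delta/(4n)$.

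By Proposition 5(b) and lowering of values, there is a packing $\mathcal O$ of value exactly $s$ and cost at most $z^*$. Apply Lemma 2(b) to the territories of the pieces in the disjoint union of $\mathcal L$ and $\mathcal O$, and make each dummy piece a region of its own. There are at most $2s$ pieces, and so at most $4n$ nonempty regions. Let $\chi\le2\eta's$ be the total size of the regions minus the number of pieces.

Let $\mathcal L_i=\mathcal L\cap\mathcal R_i$, and let $\mathcal O_i$ consist of the pieces of $\mathcal O$ that lie in $\mathcal R_i$ and in no other region. Choose sets $\mathcal L_i'\subseteq\mathcal L_i$ that partition $\mathcal L$. Put
$$a_i=\mathrm{val}(\mathcal O_i)-\mathrm{val}(\mathcal L_i),\qquad b_i=c(\mathcal O_i)-c(\mathcal L_i').$$
For any index set $I$, remove $\bigcup_{i\in I}\mathcal L_i$ from $\mathcal L$ and add $\bigcup_{i\in I}\mathcal O_i$. The result is a packing, because a piece of $\mathcal O_i$ conflicts only with pieces of $\mathcal L_i$. Its value changes by at least $\sum_{i\in I}a_i$, and its cost changes by at most $\sum_{i\in I}b_i$.

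We have $|a_i|\le\rho$, $\sum_i b_i\le-\Delta$, and
$$\sum_i a_i\ge s-s'-K\chi\ge0.$$
The last inequality holds because $K\chi$ is an integer not exceeding $\varepsilon s$. Decrease positive $a_i$ in unit steps until their sum over all $i$ is zero. The lower bound on the change in value remains true.

The indices can now be partitioned into groups of size at most $2\rho+1$, each with $a$-sum zero. To see this, order them by taking a nonpositive $a_i$ when the current partial sum is nonnegative, and a positive one otherwise. All partial sums are integers in $[-\rho,\rho]$. If more than $2\rho+1$ indices remain, two of the first $2\rho+2$ partial sums coincide. Remove the block between them as a group, and repeat.

There are at most $4n$ groups, so one has $b$-sum at most $-\Delta/(4n)$. Its exchange keeps the value at least $s'$ and involves at most $(2\rho+1)K'$ pieces. This proves the claimed decrease.

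Initially $\Delta\le n(c(E)+1)$. After the last iteration $\Delta<1$, so $c(\mathcal L)\le z^*$ by integrality. Since $z^*\le c(E)$, no dummy piece remains. By Proposition 5(a), the returned set costs at most $z^*$ and leaves domination number at least $s'\ge(1-2\varepsilon)r$. Running the algorithm with $\varepsilon/2$ completes the proof. ∎

## 5 Probabilistic vertex and edge failures

Suppose that, after $S$ is chosen, all vertices and edges fail independently. Vertex $v$ fails with probability $\varphi_v$. Edge $e$ fails with probability $\varphi_e$ if $e\notin S$, and with probability $\varphi'_e$ if $e\in S$. These probabilities are rational numbers given in the input. The case $\varphi'_e=1$ is ordinary deletion. Smaller values model attacks that may not succeed, as in Cormican et al. (1998).

Let $G(S)$ be the random graph left after the failed vertices and edges are removed. We consider two versions of feasibility:
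$$\mathbb E\,\gamma^{\mathbf w}(G(S))\ge r,\tag{10}$$
$$\Pr[\gamma^{\mathbf w}(G(S))\ge r]\ge\pi.\tag{11}$$
In each case we assume that some set satisfies the constraint, and $z^*$ is the least cost of such a set.

**Theorem 3** *Let $\mathcal G$ be fragile, fix $0<\varepsilon<1$, and let $G\in\mathcal G$ have arbitrary costs and failure probabilities.*

(a) *For constraint (10), if the vertex weights are integers bounded by a constant $\omega$, one can find in polynomial time a set $S$ with $c(S)\le z^*$ and $\mathbb E\,\gamma^{\mathbf w}(G(S))\ge(1-\varepsilon)r$.*

(b) *For constraint (11) and arbitrary weights, one can find in time $2^{(\log L)^{O_\varepsilon(1)}}$ a set $S$ with $c(S)\le z^*$ and $\Pr[\gamma^{\mathbf w}(G(S))\ge(1-\varepsilon)r]\ge(1-\varepsilon)\pi$.*

*Both algorithms are deterministic.*

*Proof.* Apply Proposition 3 with accuracy $\varepsilon^2$, and fix an instance $i$. Define the tables $T_x$ in the surviving graph, ignoring the failed members of $A$ and $U$. Claim 1 and Proposition 4 then hold for every outcome. The recurrence at $x$ depends only on the tables of the children and on the *local outcome*, namely the failures in $B_x$ and $E(x)$.

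We attach to each node a random *state* $g_x$ and an *offset* $a_x\ge0$. In case (b), let $g_x=\tilde T_x$ and $a_x=0$. The number $q$ of states is polylogarithmic in $n$.

In case (a), let $a_x=T_x(\partial_x,\emptyset)$, which is the smallest entry of $T_x$, and let $g_x$ be $T_x$ with $a_x$ subtracted from every entry. Adding the surviving vertices of $\partial_x$ to a solution for $(\partial_x,\emptyset)$ gives a solution for every pair $(A,U)$. So the entries of $g_x$ lie in $\{0,\dots,k\omega\}$, and the number $q$ of states is constant.

In both cases, (2) shows that $g_x$ and $a_x-\sum_y a_y$ are determined by the local outcome and the states of the children $y$, and that the latter quantity is nonnegative.

The *signature* $\sigma_x(S)$ of a set $S\subseteq E_x$ is the vector of all numbers
$$\Pr[g_x=g\mid J]\qquad\text{and}\qquad\mathbb E[a_x\mathbf 1_{g_x=g}\mid J].$$
Here $g$ is a state, $J\subseteq\partial_x$, and the notation means that the set of failed vertices in $\partial_x$ is fixed to be $J$. The signature has at most $2^{k+1}q$ coordinates. They are rationals with a common denominator at most $2^L$, and the nonzero ones lie in $[2^{-L},2^L]$.

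Once the local outcome at $x$ is fixed, the subtrees of the children depend on disjoint sets of independent random variables. Sum over the local outcomes and the states of the children. This shows that, for fixed $S\cap E(x)$, the vector $\sigma_x(S)$ is a multilinear function of the children's signatures with nonnegative coefficients.

We now trim as in the construction of approximate Pareto sets (Papadimitriou and Yannakakis, 2000). Two signatures lie in the same *cell* if each coordinate is either zero in both or lies between the same two consecutive powers of $1-\varepsilon/M$ in both. Working upward, combine every subset of $E(x)$ with every choice of retained sets for the children. Compute the signatures exactly, and retain a cheapest set in each cell. There are $(O(LM/\varepsilon))^{2^{k+1}q}$ cells, which gives the stated running times.

By multilinearity and induction, every $S\subseteq E_x$ has a retained set $S'$ with
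$$c(S')\le c(S)\qquad\text{and}\qquad\sigma_x(S')\ge(1-\varepsilon/M)^{M_x}\,\sigma_x(S).\tag{12}$$
At the root, this factor is at least $1-\varepsilon$. Let $S^*$ be an optimal set.

In case (a), the root offset is $\gamma_i(G(S))$. Taking expectations in (1) gives an $i$ with $\mathbb E\,\gamma_i(G(S^*))\ge(1-\varepsilon)r$. By (12), applied to $S^*\cap E(G_i)$, some retained set $S$ of cost at most $z^*$ has $\mathbb E\,\gamma_i(G(S))\ge(1-\varepsilon)^2r$. Return a cheapest retained set with this property, over all $i$.

In case (b), (1) and Markov's inequality show that every subgraph $H$ has $\gamma_i(H)\ge(1-\varepsilon)\gamma^{\mathbf w}(H)$ for at least a $1-\varepsilon$ fraction of the indices. Hence, for some $i$,
$$\Pr[\gamma_i(G(S^*))\ge(1-\varepsilon)r]\ge(1-\varepsilon)\pi .$$
By (4) and (12), some retained set $S$ of cost at most $z^*$ has $\Pr[\tilde\gamma_i(G(S))\ge(1-3\varepsilon)r]\ge(1-\varepsilon)^2\pi$. Again return a cheapest retained set with this property.

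Both properties can be read from the root signature, and $\gamma^{\mathbf w}\ge\gamma_i\ge\tilde\gamma_i$ holds for every outcome. Replacing $\varepsilon$ by $\varepsilon/3$ proves both parts. ∎

## 6 Conclusion

On planar, minor-free and other fragile classes, the inapproximability of EBDP comes from insisting on the exact threshold. With any fixed relative slack, an attack that costs no more than the optimum can be found in polynomial time for arbitrary weights and costs, and a compact integral formulation replaces the whip inequalities. For unit weights, strongly sublinear separators alone suffice for an approximation scheme. On fragile classes the method also handles independent failures, under the conditions of Theorem 3.

These results have limits. Our bounds depend at least doubly exponentially on $1/\varepsilon$, and we make no claim about practical performance. The schemes do not compute bondage numbers, since the slack $\varepsilon r$ may exceed one. We leave open whether the two stochastic versions have polynomial-time schemes for arbitrary weights, and whether EBDP has a scheme on unit disk graphs of unbounded density.

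## References

Baker, B. S., 1994. Approximation algorithms for NP-complete problems on planar graphs. Journal of the ACM 41 (1), 153–180.

Balas, E., 1998. Disjunctive programming: Properties of the convex hull of feasible points. Discrete Applied Mathematics 89, 3–44.

Bodlaender, H. L., Hagerup, T., 1998. Parallel algorithms with optimal speedup for bounded treewidth. SIAM Journal on Computing 27 (6), 1725–1746.

Chaplick, S., De, M., Ravsky, A., Spoerhase, J., 2018. Approximation schemes for geometric coverage problems. In: Proceedings of ESA 2018.

Chlebík, M., Chlebíková, J., 2008. Approximation hardness of dominating set problems in bounded degree graphs. Information and Computation 206 (11), 1264–1275.

Cohen-Addad, V., Klein, P. N., Mathieu, C., 2019. Local search yields approximation schemes for k-means and k-median in Euclidean and minor-free metrics. SIAM Journal on Computing 48 (2), 644–667.

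Cormican, K. J., Morton, D. P., Wood, R. K., 1998. Stochastic network interdiction. Operations Research 46 (2), 184–197.

Drange, P. G., Dregi, M. S., Fomin, F. V., et al., 2016. Kernelization and sparseness: The case of dominating set. In: Proceedings of STACS 2016. arXiv:1411.4575.

Dvořák, Z., 2016. Sublinear separators, fragility and subexponential expansion. European Journal of Combinatorics 52, 103–119.

Dvořák, Z., 2022. Approximation metatheorems for classes with bounded expansion. In: Proceedings of SWAT 2022. arXiv:2103.08698.

Dvořák, Z., Lahiri, A., 2021. Approximation schemes for bounded distance problems on fractionally treewidth-fragile graphs. In: Proceedings of ESA 2021. arXiv:2105.01780.

Dvořák, Z., Norin, S., 2016. Strongly sublinear separators and polynomial expansion. SIAM Journal on Discrete Mathematics 30 (2), 1095–1101.

Garey, M. R., Johnson, D. S., 1979. Computers and Intractability. W. H. Freeman, New York.

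Grüne, C., Wulf, L., 2026. The complexity of blocking all solutions. Theoretical Computer Science 1069, 115820.

Hamada, S., Morimoto, H., Ono, H., 2026. Computational complexity of the bondage problem. arXiv:2611.38042.

Har-Peled, S., Quanrud, K., 2017. Approximation algorithms for polynomial-expansion and low-density graphs. SIAM Journal on Computing 46 (6), 1712–1744.

Korhonen, T., Nadara, W., Pilipczuk, M., Sokołowski, M., 2024. Fully dynamic approximation schemes on planar and apex-minor-free graphs. In: Proceedings of SODA 2024. arXiv:2310.20623.

Lampis, M., 2014. Parameterized approximation schemes using graph widths. In: Proceedings of ICALP 2014.

Mahdavi Pajouh, F., Walteros, J. L., Boginski, V., Pasiliao, E. L., 2015. Minimum edge blocker dominating set problem. European Journal of Operational Research 247 (1), 16–26.

Martin, R. K., Rardin, R. L., Campbell, B. A., 1990. Polyhedral characterization of discrete dynamic programming. Operations Research 38 (1), 127–138.

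Nešetřil, J., Ossona de Mendez, P., 2008. Grad and classes with bounded expansion II. Algorithmic aspects. European Journal of Combinatorics 29 (3), 777–791.

Pan, F., Schild, A., 2016. Interdiction problems on planar graphs. Discrete Applied Mathematics 198, 215–231.

Papadimitriou, C. H., Yannakakis, M., 2000. On the approximability of trade-offs and optimal access of web sources. In: Proceedings of FOCS 2000.

Pokutta, S., Van Vyve, M., 2013. A note on the extension complexity of the knapsack polytope. Operations Research Letters 41 (4), 347–350.

Wei, N., Walteros, J. L., 2022. Integer programming methods for solving binary interdiction games. European Journal of Operational Research 302 (2), 456–469.

Zenklusen, R., 2010. Matching interdiction. Discrete Applied Mathematics 158 (15), 1676–1690.

## Appendix

### Proof of Claim 1

Take admissible sets $C$ and $U_y$, and let $D_y$ attain the entry of child $y$ in (2). The set $V_x\setminus B_x$ is the disjoint union of the sets $V_y\setminus\partial_y$. Hence $C\cup\bigcup_yD_y$ meets the requirements of Definition 5 at $x$. Its weight is at most the corresponding sum, so $T_x(A,U)$ is at most the minimum in (2).

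Conversely, let $D$ attain $T_x(A,U)$. Put $C=D\cap B_x$ and $D_y=D\cap(V_y\setminus\partial_y)$. Let $U_y$ consist of the vertices of $\partial_y$ that are dominated in $(V_y,E_y\setminus S)$ by
$$(A\cup D)\cap V_y=\bigl((A\cup C)\cap\partial_y\bigr)\cup D_y .$$
A vertex of $B_x$ that must be dominated either lies in $A\cup C$, or is dominated through an edge of $E(x)$, or is dominated through an edge of some $E_y$. In the last case it lies in $U_y$. So the choice is admissible.

Every edge of $G_i$ at a vertex of $V_y\setminus\partial_y$ belongs to $E_y$. Hence $D_y$ meets the requirements of the entry $T_y((A\cup C)\cap\partial_y,U_y)$. Since $C$ and the sets $D_y$ partition $D$, the minimum in (2) is at most $W(D)$. ∎

### Proof of Claim 2

The *trace* of a vertex $u$ is $N_{G-S}[u]\cap Z$. The number $\gamma(G-S,Z)$ is the least number of traces that cover $Z$.

Enumerate $Z\subseteq P$ and the deleted edges inside $Z$. This fixes the traces of the vertices of $Z$. Then enumerate the families $\mathcal T$ of subsets of $Z$ that contain these traces and the empty set, and in which no $j-1$ or fewer members cover $Z$. The total number of choices depends only on $K$.

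For each choice, treat the vertices $u\notin Z$ separately. If $u\notin\mathrm{In}(P)$, delete all edges from $u$ to $Z$. Otherwise, choose a member of $\mathcal T$ contained in $N_G[u]\cap Z$ so that deleting the other edges from $u$ to $Z$ is cheapest, and delete those edges. Different vertices $u$ involve disjoint sets of edges.

Every set obtained in this way satisfies (9). For the choice that records $Z$, the deleted edges inside $Z$ and the traces of an optimal solution, the set obtained costs no more than that solution. The cheapest set found therefore attains the cost of the piece. ∎
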